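# SPEND NOW, CORRECT LATER: A HIERARCHY OF LEAD-TIME PRICES FOR NON-DEGENERATE BANDITS WITH DELAYED RENEWAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Delayed Replenishable Bandits with Knapsacks (BwDRK), a pull spends resources at once and its replenishment arrives up to $D$ rounds later. The existing analysis charges a liquidity term linear in $D$ and a learning term of order $\sqrt{KDT}$. We determine how far these can be reduced on each instance with linear budgets and a non-degenerate LP, allowing instance-dependent constants. The answer depends on a graph distance $k$ among the optimal arms, which we call the *depth*. If lead times are of order $D$ and $T\ge CD\log D$, the best policy that knows the instance has LP regret $\Theta(D)$ at depth zero, $O(1)$ at infinite depth, and

$$\Theta\Big(\sqrt{\log D}\,(D/\log D)^{2^{-k}}\Big)$$

at every other depth. With $d$ resources, all $d+2$ rates occur on instances that share one LP. For $D\le T/\log^5T$, a learner attains the same rate up to polylogarithmic factors in $T$, plus the cost of waiting once for feedback. That additional cost is unavoidable in general.

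## 1 INTRODUCTION

Many budgeted systems recover part of what they spend, but only after a lead time. Bandits with Knapsacks models the spending (Badanidiyuru et al., 2018), and its replenishable variants add immediate recovery (Kumar & Kleinberg, 2022; Bernasconi et al., 2023). Anonymous (2026), which we call the source paper, introduced BwDRK to model the lead time.

For $K$ arms, horizon $T$ and delays at most $D$, the source paper splits LP regret into a liquidity term and learning terms of order $\widetilde O(\sqrt{K(1+D)T})$. Its bound on the liquidity term is linear in $D$, and its complete guarantee is against a comparator diluted with a safe baseline. Much smaller losses are possible when renewal is immediate. Under non-degeneracy, separation and positive-drift assumptions, Kumar & Kleinberg (2022) obtain constant LP regret with known distributions and logarithmic regret with unknown ones. We ask what a lead time really costs on a given instance.

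To match the LP, a policy must use up its time and all binding resources together, while pulling only optimal arms. In the last lead time it should also avoid arms whose refunds would come too late. The arms that remain have random consumption, and this noise must be offset by changing how often other optimal arms are pulled. Making $D$ pulls of one arm requires a stock of about $\sqrt{D\log D}$ pulls of a correcting arm. Those pulls create noise of their own, which requires a smaller stock of a third arm. The chain ends when the correction would need an arm that pays back late, and the noise left at that point is lost. We prove that the chain determines the optimal regret, including its logarithmic factor.

**Contributions.** All results assume linear budgets and a non-degenerate LP. Unlike the source paper's constants, ours depend on the outcome distributions.

- For lead times of order $D$, we prove a lower bound at every finite depth. It holds for all feasible policies, including those that know the instance.
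- For $T\ge CD\log D$, we give an informed policy that matches this bound up to a constant and has bounded regret at infinite depth. Examples show that every depth occurs and that the horizon condition cannot be dropped.
- For $D\le T/\log^5T$, we give a learner with regret $\widetilde O(D^{2^{-k}})+D\Delta(x^{\rm s})$ against the full LP. Here $\Delta(x^{\rm s})$ is the reduced cost of the mixture it plays while awaiting its first feedback.

## 2 Model and Benchmark

We use the source paper's model, writing $D\ge2$ for its delay bound $\bar d$. There are $d$ resources and a finite arm set $\mathcal A$. A pull draws an independent outcome $(R,\mathbf C,\mathbf G,E)$ from the law of the arm. The reward $R\in[0,1]$ and consumption $\mathbf C\in[0,1]^d$ are seen at once. The replenishment $\mathbf G\in[0,1]^d$ is seen, with a tag, on arrival. Its delay is $E\in\{0,\dots,D\}$. The null arm $a_0$ has outcome zero.

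**Budget dynamics.** For fixed $\rho_j\in(0,1]$, the balance of resource $j$ is

$$B_{j,t}=\rho_jT-\sum_{s<t}C_{j,s}+\sum_{s<t}G_{j,s}\,\mathbb I\{s+E_s<t\}.$$

The shadow balance $\widetilde B_{j,t}$ omits the indicator, so $0\le\widetilde B_{j,t}-B_{j,t}\le D$. A policy is *feasible* if balances are never negative. Our lower bounds cover all feasible policies. Our algorithms obey the source paper's stricter rule of pulling a productive arm only when every balance is at least one.

An *instance* consists of $\boldsymbol\rho$ and the laws of $(R,\mathbf C,\mathbf G)$. The delay may depend on the arm and on the rest of the outcome. Constants $c,C>0$ may depend on the instance and on $\delta$ below, but never on $D$ or $T$. Norms are maximum norms.

**LP benchmark.** Let $\bar r,\bar{\mathbf c},\bar{\mathbf g}$ be the mean outcomes and put $\mu=\bar{\mathbf c}-\bar{\mathbf g}$. Extend these linearly to mixtures $x$ of arms. Define

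$$\mathrm{OPT}^{\rm LP}=\max\{\bar r(x):\mu(x)\le\boldsymbol\rho\},\qquad \mathrm{Reg}=T\,\mathrm{OPT}^{\rm LP}-\mathbb E\sum_{t\le T}R_t.$$

**Assumption 2.1 (Non-degeneracy).** There are sets $S\subseteq\mathcal A$ of *optimal arms* and $J\subseteq[d]$ of *binding resources*, with $|S|=|J|+1$, such that:

1. The matrix $A$ with columns $(\mu_J(a),1)$, $a\in S$, is invertible.
2. The mixture $x^\star=A^{-1}(\boldsymbol\rho_J,1)$ is positive, and $\mu_j(x^\star)<\rho_j$ for $j\notin J$.
3. Let $(\lambda,\nu)$ be the prices for which the reduced cost $\Delta(a)=\lambda^\top\mu_J(a)+\nu-\bar r(a)$ vanishes on $S$. Then $\lambda>0$, and $\Delta(a)>0$ for $a\notin S$.

**Assumption 2.2 (Lead times of order $D$).** For a fixed $\delta\in(0,1]$, every arm and resource satisfy $\mathbb E[G_j\mathbb I\{E\ge\delta D\}]\ge\delta\,\bar g_j$.

Constant lead times satisfy Assumption 2.2, as do independent uniform ones. We use it only for the lower bound.

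**Quotas and depth.** The *quota vector*

$$q_t=A^{-1}\big(\widetilde B_{J,t},\,T-t+1\big)\in\mathbb R^S$$

lists the numbers of pulls that would exhaust the remaining time and binding resources in expectation. Thus $q_1=Tx^\star$, and the coordinates of $q_t$ sum to $T-t+1$. Pulling $a\in S$ gives

$$q_{t+1}=q_t-e_a-\xi(a),\qquad \xi(a)=A^{-1}\big(\mathbf C_J-\mathbf G_J-\mu_J(a),\,0\big). \tag{1}$$

The noise $\xi(a)$ is bounded and has mean zero.

**Definition 2.3 (Depth).** For $a,b\in S$, draw an edge $a\to b$ if $\xi_b(a)$ has positive variance; loops are allowed. An optimal arm is *slow* if $\bar{\mathbf g}_J(a)\ne0$. The *height* $h(a)$ is the length of a shortest directed path from $a$ to a slow arm, or $\infty$ if there is none. The *depth* is

$$k=\max_{a\in S}h(a)\in\{0,\dots,d\}\cup\{\infty\}.$$

The corresponding rates are

$$\psi_0(D)=D,\qquad \psi_k(D)=\sqrt{\log D}\,\Big(\frac D{\log D}\Big)^{2^{-k}}\quad(1\le k<\infty),\qquad \psi_\infty(D)=1.$$

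For example, $\psi_1(D)=\sqrt D$ and $\psi_2(D)=(D\log D)^{1/4}$.

## 3 Quota-Tracking Algorithm

The algorithm steers the quotas along decreasing targets. Some optimal arms, called fillers, occupy the rounds in which it waits for refunds. The parameters are $\theta\in(0,1/2)$, $\Lambda\ge\theta^{-2}$ and $\kappa\in[1,\Lambda]$.

### 3.1 Targets

If $k<\infty$, the filler set $F$ consists of all optimal arms that are not slow. If $k=\infty$, it consists of the arms of infinite height. For $u\ge\Lambda$, let $m_a(u)=0$ outside $F$, and for $a\in F$ let

$$m_a(u)=\Lambda\,(u/\Lambda)^{2^{h(a)-k}}\quad(k<\infty),\qquad m_a(u)=u\quad(k=\infty).$$

Put $u_0=2D+\Lambda$. For $1\le k<\infty$, let $p=\Lambda(u_0/\Lambda)^{2^{1-k}}$, which is the value of $m_a(u_0)$ at height one. Otherwise let $p=0$. Set

$$D^\circ=D\,\mathbb I\{k=0\},\qquad s_*=\Lambda+\sqrt{\kappa p}+D^\circ/\theta^2.$$

Let $n$ be the least integer with $(1-\theta)^nT\le2s_*$.

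A stage has a state $(s,w,u)$ and a target $y=sx^\star+w\,m(u)$. The first state is $(T,\,n+1/\theta,\,u_0)$.

- Each of the first $n$ stages is a *wind-down stage*. It moves the state to $((1-\theta)s,\,w-1,\,u)$.
- *Closing stages* follow for as long as $u\ge2\Lambda$. Each moves the state to $(s,\,w,\,(1-\theta)u)$.

Write $y'$ for the next target and $\beta=y-y'$ for the step. Our parameter choices will satisfy

$$(n+1/\theta)\,u_0\le\theta^2T,\qquad s_*\le\theta T/4. \tag{2}$$

### 3.2 Protocol

**Algorithm 1.** Initially all optimal arms are in use. To *freeze* is to take all non-fillers out of use permanently. In each stage:

1. Freeze if this is a closing stage.
2. Compute $q=A^{-1}(B_{J,t},\,T-t+1)$ from the actual balances. Call an arm in use *on track* if $|q_a-y_a|\le\beta_a/4$.
3. If a filler is off track, abort. If a non-filler in use is off track, freeze.
4. Pull each arm in use $\lfloor q_a-y'_a\rfloor$ times, with the fillers last.

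Algorithm 1 does not check the budgets or the horizon. The two implementations below stop at round $T$. They play $a_0$ permanently once the run ends or an actual balance falls below one.

**Informed implementation.** Take a small constant $\theta$ and $\kappa=1$. Take $\Lambda=\theta^{-2}$ if $k\in\{0,\infty\}$, and a large constant multiple of $\log D$ otherwise. The policy maintains a virtual run of Algorithm 1 and copies its pulls, with one exception. After freezing, a pull of $a$ is *skipped* if some $j\in J$ with $\bar c_j(a)>0$ has virtual balance below two. The policy then plays $a_0$ and feeds a simulated outcome of $a$ to the virtual run.

**Learning implementation.** The inputs are $T,D,\boldsymbol\rho$ and any waiting mixture $x^{\rm s}$, for example $a_0$. Take $\theta=1/\log T$ and $\kappa=\Lambda=\log^{14}T$.

1. Pull every arm $\lceil\log^2T\rceil$ times, then play $x^{\rm s}$ for $D$ rounds. Use the initial samples to determine $S$, $J$ and the slow arms.
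2. Pull every arm of $S$ another $\lceil\theta^2T\rceil$ times, then pull any arm of $S$ for $D$ rounds. Use the $\lceil\theta^2T\rceil$ samples per arm to form the empirical matrix $\widehat A$. Declare $a\to b$ if coordinate $b$ of $\widehat A^{-1}(\mathbf C_J-\mathbf G_J,1)$ has sample variance above $\theta$ under arm $a$.
3. Run Algorithm 1 with $\widehat A$ and $\widehat x=\widehat A^{-1}(\boldsymbol\rho_J,1)$.

If a step is undefined, the learner plays $a_0$ from then on.

## 4 ANALYSIS

We first express regret through unused resources. We then find the price of the last lead time, which every policy pays. Finally we consider the first lead time, during which a learner may have seen no replenishment. Proofs are in Appendix A.

### 4.1 Regret accounting

The following identity adapts the decomposition of Li et al. (2021) to shadow balances.

**Lemma 4.1 (Regret identity).** *Under Assumption 2.1, every feasible policy satisfies*

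$$\mathrm{Reg}=\mathbb E\Big[\sum_{t\le T}\Delta(a_t)+\lambda^\top\widetilde B_{J,T+1}\Big]. \tag{3}$$

Every term is non-negative. The second includes binding replenishment that is still in flight at the horizon.

### 4.2 The price of lead time

**Theorem 4.2 (Lower bound).** *Suppose Assumptions 2.1 and 2.2 hold and $k<\infty$. For all sufficiently large $D$ and all $T\ge D$, every feasible policy has $\mathrm{Reg}\ge c\,\psi_k(D)$.*

**Theorem 4.3 (Matching policy).** *Suppose Assumption 2.1 holds and $T\ge CD\log D$. At every depth, the informed implementation has $\mathrm{Reg}\le C\,\psi_k(D)$.*

Under these assumptions, a liquidity term linear in $D$ is necessary for an informed policy exactly when every optimal arm replenishes a binding resource. One optimal arm that does not do so lowers the price to $O(\sqrt D)$. If that arm also consumes the binding resources deterministically, the price is $O(1)$. The last case includes every instance in which the null arm is optimal.

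### 4.3 Learning the instance

**Theorem 4.4 (Learning guarantee).** *Suppose Assumption 2.1 holds. For all sufficiently large $T$ and all $2\le D\le T/\log^5T$, the learning implementation satisfies*

$$\mathrm{Reg}\le C\,D^{2^{-k}}\log^{15}T+D\,\Delta(x^{\rm s}),$$

*where $2^{-\infty}=0$.*

The benchmark is the full LP, and there is no $\sqrt{DT}$ term. Under Assumption 2.2, Theorem 4.2 shows that the exponent $2^{-k}$ is optimal. The next result says when the waiting term can be removed.

**Proposition 4.5 (The first lead time).** *Fix a finite family of instances that satisfy Assumption 2.1 and share $\boldsymbol\rho$ and each arm's law of $(R,\mathbf C)$. Let every productive pull have delay exactly $D$, with $T$ and $D$ as in Theorem 4.4.*

1. *If some arm is optimal throughout the family, one learner has regret $O(D^{2^{-k}}\log^{15}T)$ on every member, where $k$ is that member's depth.*
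2. *Otherwise, every learner has regret $\Omega(D)$ on some member.*

## 5 Examples

**Every depth with one LP.** Take productive arms $b_0,\dots,b_d$ with

$$\mu(b_i)=\tfrac14(e_1+\dots+e_i),\qquad \bar r(b_i)=\frac{i+1}{d+1},\qquad \rho_j=\frac{d+1-j}{4(d+1)}.$$

Assumption 2.1 holds with $S=\{b_0,\dots,b_d\}$, $J=[d]$, uniform $x^\star$, $\lambda_j=4/(d+1)$ and $\nu=1/(d+1)$.

Arm $b_0$ pays a deposit of $1/2$ in resource 1, which is refunded with delay $D$. Every other arm consumes its mean and replenishes nothing. We may give arm $b_i$ a *coin* in a resource $j\le i$, replacing its consumption $1/4$ by $0$ or $1/2$ with equal probability. Since $A^{-1}(e_j/4,0)=e_{b_j}-e_{b_{j-1}}$, this creates exactly the edges $b_i\to b_j$ and $b_i\to b_{j-1}$.

The following variants all have the same LP. The last column assumes $T\ge CD\log D$.

| Variant | Height of $b_i$, $i\ge1$ | Optimal informed regret |
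|---|---|---|
| Every productive arm pays the refundable deposit | $0$ | $\Theta(D)$ |
| Each $b_i$, $i\ge1$, has a coin in resource $\min(i,k)$, where $1\le k\le d$ | $\min(i,k)$ | $\Theta(\psi_k(D))$ |
| No coins | $\infty$ | $O(1)$ |

Finite depths above one require structured noise, as in this example. If $J\ne\emptyset$, an optimal arm whose net binding consumption has nonsingular covariance has an edge to every optimal arm.

**The horizon condition is needed.** Take one productive arm with $R=C=1$, $G=1/2$ and $E=D$, and let $\rho=1/4$. The null arm is optimal, so $k=\infty$. The number of pulls in any $D$ consecutive rounds is at most the shadow balance at their start. The shadow balance therefore falls by at most half during those rounds, and (3) gives $\mathrm{Reg}\ge(T/2)\,2^{-\lceil T/D\rceil}$. For $T\ge D$, bounded regret thus requires $T=\Omega(D\log D)$.

**Learning can cost $D$ when liquidity costs $O(1)$.** Let $\rho=1/4$. Take two arms with consumption one, delay $D$, and rewards $1$ and $0.9$. Their replenishments are $(1,0)$ in one instance and $(0,1/2)$ in the other. The optimal sets are $\{1\}$ and $\{a_0,2\}$. Both instances have infinite depth, yet Proposition 4.5 forces regret $\Omega(D)$ on one of them.

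## 6 Conclusion

On non-degenerate instances with lead times of order $D$ and $T\ge CD\log D$, one graph distance determines the price of delayed renewal. The price can be linear, bounded, or of any order $\psi_k(D)$ in between, and the LP alone does not reveal which. We have not treated degenerate LPs. Our lower bound also excludes systems in which some arms replenish immediately while others replenish late. The logarithmic power in the learning guarantee is not optimized.

## A Omitted Proofs

### A.1 Regret identity

*Proof of Lemma 4.1.* LP duality gives $\mathrm{OPT}^{\rm LP}=\lambda^\top\boldsymbol\rho_J+\nu$. Each arm is chosen before its outcome is drawn, so $\mathbb E\sum_tR_t=\mathbb E\sum_t\bar r(a_t)$ and $\mathbb E\sum_t\mu_J(a_t)=T\boldsymbol\rho_J-\mathbb E\widetilde B_{J,T+1}$. Substitute $\bar r(a_t)=\lambda^\top\mu_J(a_t)+\nu-\Delta(a_t)$. □

### A.2 Lower bound

Consider the window formed by the last $L=\lfloor\delta D\rfloor$ rounds. Let $q$ be the quota vector at its start. Let $N_a$ count the pulls of $a\in S$ in the window, and let $Z$ be the sum of their noise vectors. Define

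$$Y=\|q-N-Z\|+\sum_{a\text{ slow}}N_a.$$

By (1), $q-N-Z$ differs from $q_{T+1}=A^{-1}(\widetilde B_{J,T+1},0)$ by at most $C$ times the number of pulls outside $S$. A replenishment generated in the window with $E\ge\delta D$ is not credited to $B_{T+1}\ge0$. By Assumption 2.2, therefore, $\mathbb E[\lambda^\top\widetilde B_{J,T+1}]\ge c\sum_{a\text{ slow}}\mathbb EN_a$. Identity (3) now gives

$$\mathbb EY\le C\,\mathrm{Reg}. \tag{4}$$

Condition on all decisions and outcomes before the window. Then $q$ is fixed and $\sum_aq_a=L$. Drawing the successive outcomes of each arm in advance, we can write

$$Z=\sum_{a\in S}W^a(N_a).$$

The $W^a$ are independent centered random walks with bounded steps, and $W^a_b\equiv0$ unless $a\to b$. Put

$$v_b=\max\big(\{0\}\cup\{q_a:a\to b\}\big).$$

The next lemma shows that adapting the counts $N$ cannot suppress the noise that enters $b$.

**Lemma A.1 (Forced deviation).** *There are constants $\epsilon_1,C_1>0$ with the following property. Suppose that $a\to b$, that $v:=q_a=v_b\ge C_1$, and that*

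$$\sqrt{v_f}\le\epsilon_1\max\{q_f,v\}\qquad\text{for all }f\in S. \tag{5}$$

*Then for each $\sigma\in\{-1,1\}$ and $1\le z\le v^{1/8}$,*

$$\Pr\big(Y>\sqrt v\ \text{ or }\ \sigma Z_b\ge z\sqrt v\big)\ge e^{-C_1z^2}.$$

*Proof.* Write $\bar q_f=\max\{q_f,v\}$ and fix a large constant $K_0$. Consider three events:

1. $\|W^f(i)\|\le K_0\max\{i,\bar q_f\}/\sqrt{\bar q_f}$ for all $i$ and all $f\ne a$.
2. $\|W^a(i)\|\le v^{-1/4}\max\{i,v\}$ for all $i$.
3. $\sigma W^a_b(i)\ge(z+2|S|K_0)\sqrt v$ for all $i\in[v/2,2v]$.

Apply Kolmogorov's inequality on the ranges $i\le2^{l+1}\bar q_f$, $l\ge0$. Each $f$ violates event 1 with probability at most $CK_0^{-2}\sum_l2^{-l}$, so event 1 has probability at least $1/2$. By Hoeffding's inequality and a union bound, event 2 fails with probability at most $Cve^{-c\sqrt v}$.

For event 3, split the first $\lfloor v/2\rfloor$ steps into $\lceil z^2\rceil$ blocks, each of length at least $v/(8z^2)\ge v^{3/4}/8$. Let $K_1=1+(2|S|+1)K_0$. Since $a\to b$, the central limit theorem shows that each block increases $\sigma W_b^a$ by at least $K_1\sqrt v/z$ with probability at least a positive constant. By Kolmogorov's inequality, the next $\lceil2v\rceil$ steps never move the walk by more than $K_0\sqrt v$, with probability at least $1/2$. Hence event 3 has probability at least $e^{-Cz^2}$.

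Event 1 is independent of the other two, and $z^2\le v^{1/4}$. So for large $C_1$, all three hold with probability at least $e^{-C_1z^2}$.

Suppose they hold and $Y\le\sqrt v$. Let $\chi=\max\{1,\max_fN_f/\bar q_f\}$. If $f'\to f$, then (5) gives

$$\sqrt{\bar q_{f'}}\le\sqrt{v_f}+\sqrt v\le(\epsilon_1+v^{-1/2})\,\bar q_f.$$

Events 1 and 2 therefore imply, for small $\epsilon_1$ and large $v$,

$$|N_f-q_f|\le Y+|Z_f|\le\Big(v^{-1/2}+\chi|S|K_0(\epsilon_1+v^{-1/2})+\chi v^{-1/4}\Big)\bar q_f\le\frac{\chi\,\bar q_f}4.$$

It follows that $\chi\le1+\chi/4$. Thus $\chi\le4/3$ and $N_a\in[v/2,2v]$. Every other arm $f$ with $f\to b$ has $\bar q_f=v$, so its contribution to $Z_b$ is at most $2K_0\sqrt v$ in absolute value. Event 3 gives $\sigma Z_b\ge z\sqrt v$. □

*Proof of Theorem 4.2.* By (4), it suffices to show $\mathbb EY\ge c\,\psi_k(D)$ for every possible $q$.

Some arm $f_0$ has $q_{f_0}\ge L/|S|$. If $f_0$ is slow, then $Y\ge q_{f_0}-|Z_{f_0}|$. Since $Z$ is a sum of at most $L$ bounded martingale differences, $\mathbb EY\ge L/|S|-C\sqrt L\ge cD$. This settles $k=0$. From now on assume that $f_0$ is not slow.

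Let $\ell=\epsilon\log D$ with $\epsilon=2^{-k-3}/C_1$, and put $p_i=\ell(D/\ell)^{2^{i-k}}$. Then

$$p_k=D,\qquad p_{i-1}=\sqrt{\ell p_i},\qquad \sqrt{p_1}\ge c\,\psi_k(D).$$

Call an arm $b$ *exposed* if $v_b\ge p_1^{3/2}$ and $q_b<\sqrt{\ell v_b}$.

*Case 1: some arm is exposed.* Choose an exposed $b$ with the largest $v=v_b$, and an arm $a\to b$ with $q_a=v$. An arm $f$ with $v_f>v$ is not exposed, so $\sqrt{v_f}\le q_f/\sqrt\ell$. Every other arm has $\sqrt{v_f}\le\sqrt v$. Thus (5) holds for large $D$.

Apply Lemma A.1 with $\sigma=1$ and $z=2\sqrt\ell$. If $Z_b\ge2\sqrt{\ell v}$, then $Y\ge N_b+Z_b-q_b\ge\sqrt v$. Hence

$$\mathbb EY\ge e^{-4C_1\ell}\sqrt v\ge D^{-2^{-k-1}}p_1^{3/4}\ge\sqrt{p_1},$$

where the last step uses $p_1\ge D^{2^{1-k}}$.

*Case 2: no arm is exposed.* Follow a shortest path from $f_0$ to a slow arm. At the start, $q_{f_0}\ge cp_{h(f_0)}$. Suppose an arm of height $i\ge2$ on the path has quota at least $cp_i$. Its successor $b$ satisfies

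$$v_b\ge cp_i\ge cp_1^2/\ell\ge p_1^{3/2}.$$

Since $b$ is not exposed, $q_b\ge\sqrt c\,p_{i-1}$. The path therefore ends at a slow arm $b$ with $v:=v_b\ge cp_1$. Choose $a\to b$ with $q_a=v$.

Every arm $f$ has either $\sqrt{v_f}\le q_f/\sqrt\ell$ or $\sqrt{v_f}\le p_1^{3/4}$, so (5) holds again. Apply Lemma A.1 with $z=1$ and a sign for which $\sigma q_b\le0$. Because $b$ is slow, $Y\ge|q_b-Z_b|$. Thus $Y\ge\sqrt v$ with probability at least $e^{-C_1}$, and $\mathbb EY\ge c\sqrt{p_1}$. □

### A.3 Stage accounting

In this subsection (2) holds, $\theta$ is sufficiently small, and constants do not depend on $\theta,\Lambda,\kappa$. Write $m=m(u)$. Put $\bar s=s$ in wind-down stages and $\bar s=0$ in closing stages. Then

$$\beta=\theta sx^\star+m\quad\text{in wind-down},\qquad c\,m\le\beta\le m\quad\text{in closing}. \tag{6}$$

The second statement uses $w=1/\theta$ and $\gamma\theta\le1-(1-\theta)^\gamma\le\theta$ for $\gamma\in(0,1]$. We always have $s\ge s_*\ge\Lambda$, and $m_b\ge\Lambda$ for $b\in F$. By (2), every arm is on track in the first stage.

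For a given stage, let $N$ be the vector of pull counts and $Z$ the total noise. The counts are fixed when the stage starts. Conditionally on the past, $Z_b$ is therefore a sum of $V_b=\sum_{a\to b}N_a$ independent bounded centered terms.

**Lemma A.2 (One stage).**

*(a) Every arm in use has $\beta_a/2\le N_a\le2\beta_a$.*

*(b) Non-fillers have $V_b\le C(\bar s+p)$, and their $V_b$ sum to at most $Cp/\theta$ over the closing stages. Fillers have $V_b\le C(\bar s+m_b^2/\Lambda)$ and $V_b\le C(\bar s+u)$.*

*(c) After the stage, every arm in use satisfies $|q_b-y_b'|\le1+|Z_b|+CD^\circ$. There is a constant $c_0>0$ such that $b$ passes its next test whenever $|Z_b|\le c_0\beta_b$.*

*(d) If the stage starts with $|q_a-y_a|\le\theta s+m_a$ for all $a\in S$, then all binding balances stay at least one through its end.*

*Proof.* (a) An arm in use has $q_a-y'_a\in[3\beta_a/4,\,5\beta_a/4]$ and $\beta_a\ge c\theta\Lambda\ge4$.

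(b) If $k<\infty$, a filler with an edge to a non-filler has height one. Its value $m_a$ is at most $p$ and decreases geometrically during closing. If $k=\infty$, there is no such edge. For an edge $a\to b$ between fillers we have $m_a\le m_b^2/\Lambda$. At finite depth this follows from $h(a)\le h(b)+1$, and at infinite depth from $u\ge\Lambda$. Also $m_a\le u$. Now use (a) and (6).

(c) If $F\ne\emptyset$, each wind-down stage ends with at least $u_0/2\ge D$ filler pulls. Fillers replenish no binding resource, so actual and shadow binding balances agree at stage boundaries. If $F=\emptyset$, they differ by at most $D=D^\circ$. The first claim follows from (1).

For the second claim, $1+D^\circ\le C\theta\beta_b$. Moreover, if $b$ is tested again, its next step is at least $c\beta_b$ by (6). At the change from wind-down to closing, this uses $s\le4s_*\le8m_b$ for fillers.

(d) For $j\in J$, the starting balance is

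$$\sum_aq_a\mu_j(a)\ge s(\rho_j-|S|\theta)+(1/\theta-1)\sum_{a\in F}m_a\bar c_j(a).$$

By (a), the stage consumes at most $2|S|\theta s+2\sum_{a\in F:\,\bar c_j(a)>0}m_a$. For small $\theta$, at least $s\rho_j/2\ge1$ remains. □

We say that a stage *misses* at an arm $b$ in use if $|Z_b|>c_0\beta_b$.

Call the outcomes *typical* if, for every arm $a$ and every $i\le2T$, the net consumption of its first $i$ pulls is within $\theta T$ of $i\mu(a)$. By Hoeffding's inequality, this fails with probability at most $CTe^{-c\theta^2T}$.

**Lemma A.3 (Non-binding resources).** *Suppose the outcomes are typical and no stage with $s>\theta T$ misses. Then all non-binding balances stay at least one until round $T$, whatever is pulled after those stages.*

*Proof.* Each such stage starts on track and lasts $O(\theta T)$ rounds. Throughout it, the quota is therefore $sx^\star+O(\theta T)$. By (1) and typicality, the cumulative pull counts are $(T-s)x^\star+O(\theta T)$. For $j\notin J$, the balance is thus at least

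$$\rho_jT-(T-s)\mu_j(x^\star)-O(\theta T)-D\ge cT.$$

After these stages, the remaining time is the sum of the quotas, which is $O(\theta T)$. □

### A.4 The informed policy

*Proof of Theorem 4.3.* Fix $\theta$ small enough for Section A.3. Constants may now depend on $\theta$. Since $n=O(\log T)$, the condition $T\ge CD\log D$ implies (2). Our choice of $\Lambda$ gives $s_*=O(\psi_k(D))$.

Let $q^{\rm end}$ be the shadow quota when the virtual run ends or aborts. We first prove

$$\mathbb E\|q^{\rm end}\|\le Cs_*. \tag{7}$$

*Fillers.* If the run does not abort, its last target and last stage both have size $O(s_*)$, and so do the final filler quotas. An abort requires a miss at a filler in the preceding stage. It leaves filler quotas of size $O(s+wu)$. We claim that

$$\sum_{\rm stages}(s+wu)\Pr(\text{miss at a filler})=O(1). \tag{8}$$

Note that $w\le C\log s$. By Hoeffding's inequality and (6), a miss at $b$ has conditional probability at most $2\exp(-c(\bar s+m_b)^2/V_b)$.

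If $k=\infty$, this is at most $2e^{-c(\bar s+u)}$, while $s+wu\le C(\bar s+u)^2$. The values of $s$ form a geometric sequence during wind-down, and those of $u$ do so during closing. This proves (8).

If $1\le k<\infty$, use Lemma A.2(b) and

$$\frac{(\bar s+m_b)^2}{\bar s+m_b^2/\Lambda}\ge\frac12\min\Big\{\bar s+m_b,\ \Lambda\Big(1+\frac{\bar s}{m_b}\Big)^2\Big\}\ge\frac\Lambda2\Big(1+\frac{\bar s}{u_0}\Big).$$

When $\Lambda/\log D$ is a large enough constant, the miss probability is at most $CD^{-3(1+\bar s/u_0)}$. Also $s+wu\le C(1+\bar s/u_0)D\log D$. There are $O(\log D)$ stages with $\bar s\le u_0$, and the other values of $\bar s/u_0$ form a geometric sequence. This proves (8) again.

*Non-fillers.* Consider the last stage in which the non-fillers are in use. Let $s$ be its scale and $Z'$ the non-filler part of its noise. Immediately afterwards, their shadow quotas have size at most $Cs+\|Z'\|$. Later stages add a martingale whose conditional variance, by Lemma A.2(b), is at most

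$$C\sum_{s'\le s}(s'+p)+Cp\le Cs^2.$$

The sum runs over wind-down scales, and the inequality uses $p\le s_*^2$. The conditional expected final size is thus at most $Cs+\|Z'\|$.

There are three possibilities for this stage.

- It is the last wind-down stage. This contributes $O(s_*)$, since $s\le4s_*$ and $\mathbb E\|Z'\|\le C\sqrt{s+p}$.
- It misses at a non-filler, so $\|Z'\|>cs$. The stage at scale $s$ then contributes at most $C\,\mathbb E\|Z'\|^4/s^3\le C(s+p)^2/s^3$. These bounds sum to $O(s_*)$ over the geometric scales $s\ge s_*\ge\sqrt p$.
- It misses only at fillers. Then $\|Z'\|\le Cs$, and (8) bounds the total contribution.

This proves (7).

*Reward of the virtual run.* The run has bounded length. By (1) and optional stopping, its expected pull counts are $Tx^\star-\mathbb Eq^{\rm end}$. Its expected reward is therefore at least $T\,\mathrm{OPT}^{\rm LP}-Cs_*$. Its length is $T-\sum_aq_a^{\rm end}$, so stopping at round $T$ costs another $O(s_*)$ in expectation.

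*Cost of feasibility.* Before freezing, Lemma A.2(d) keeps binding balances at least one. Afterwards only fillers are pulled, and no binding replenishment is in flight during those pulls. Actual binding balances dominate the virtual ones, so the skipping rule keeps them at least one.

Fix $j\in J$. After freezing, the virtual consumption of $j$ in rounds that start with virtual balance below two is at most $2+C\|q^{\rm end}\|$. Each skip caused by $j$ contributes at least $\min\{\bar c_j(a):\bar c_j(a)>0\}$ to this consumption in conditional expectation. The expected number of skips is therefore $O(s_*)$.

Finally, there are $O(1)$ stages with $s>\theta T$, and each misses with probability at most $Ce^{-cT}$. By Lemma A.3, a non-binding balance falls below one with probability at most $CTe^{-cT}$. This costs $O(1)$ in expectation. Altogether $\mathrm{Reg}=O(s_*)=O(\psi_k(D))$. □

### A.5 The learner

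*Proof of Theorem 4.4.* There are $O(\log^2T)$ stages, and $D\le T/\log^5T$ implies (2) for large $T$. We analyze the run without its budget and horizon checks, and then show that no balance falls below one.

*The good event.* Write $\widehat A=A(I+H)$. The entry $H_{ba}$ is the sample mean of $\xi_b(a)$, so **$H_{ba}=0$ unless $a\to b$**. Put $\eta=C\log^{3/2}T/\sqrt T$. With probability at least $1-1/T$, all of the following hold.

- Step 1 finds $S$, $J$ and the slow arms. Indeed, Assumption 2.1 is stable under small changes in the means, and a slow arm shows a nonzero binding refund with constant probability per pull. The error probability is at most $Ce^{-c\log^2T}$.
- Every entry of $H$ is at most $\eta$ in absolute value.
- Step 2 finds the graph. The tested variance is $O(\eta^2)<\theta$ for a non-edge, and at least a positive constant for an edge.
- The outcomes are typical, and $|Z_b|\le C\sqrt{V_b\log T}$ for every arm $b$ and every stage.

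Work on this event.

*Effective noise.* A stage changes the estimated shadow quota by $-(I+H)^{-1}(N+Z)$. Write this as $-N-\widehat Z$, so that

$$\widehat Z=Z-HN-H\widehat Z.$$

The zero pattern of $H$ gives $|(HN)_b|\le\eta V_b$. Since $V_b\le CT$,

$$|Z_b-(HN)_b|\le C\sqrt{V_b}\,\log^{3/2}T.$$

Hence $\|\widehat Z\|\le C\sqrt T\log^{3/2}T$ and $\|H\widehat Z\|\le C\log^3T$. Consequently

$$|\widehat Z_b|\le C\sqrt{1+V_b}\,\log^3T. \tag{9}$$

The proofs of Lemmas A.2 and A.3 apply with $\widehat A,\widehat x,\widehat Z$ in place of $A,x^\star,Z$, for the following reasons. We have $\widehat A-A=o(\theta)$, and each filler's estimated binding consumption is at least half its mean. Steps 1 and 2 last $O(\theta^2T)$ rounds, so the first stage starts on track. Their outstanding refunds add only $O(D)=O(\theta\beta_b)$ to the error in that stage.

*Tracking.* Since $\kappa=\Lambda$, we have $p\le s^2/\Lambda$. Lemma A.2(b) and (6) give, for every arm in use,

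$$1+V_b\le\frac{C(\bar s+m_b)^2}\Lambda\le\frac{C\beta_b^2}{\theta^2\Lambda}.$$

By (9), $|\widehat Z_b|\le C\beta_b/\log^3T$. Thus no stage misses, the run never aborts, and it does not freeze during wind-down.

If $F\neq\emptyset$, the non-fillers enter closing within $\theta s/2$ of their targets. Each closing stage moves their quotas by at most $C\sqrt{1+p}\,\log^3T\le Cs/\log^4T$. Over $O(\log^2T)$ stages, this totals less than $\theta s/2$. Lemma A.2(d) therefore applies to every stage that makes a pull. Together with Lemma A.3, it shows that no balance falls below one. The same holds in Steps 1 and 2, which last only $O(\theta^2T)$ rounds.

*Regret.* The final estimated quota has size $O(Q)$, where

$$Q=s_*+\Lambda/\theta=O\big(D^{2^{-k}}\log^{15}T\big).$$

So the run ends within $O(Q)$ rounds of the horizon, with binding shadow balances $O(Q)$. Truncating it, or completing it with null pulls, leaves $\widetilde B_{J,T+1}=O(Q)$.

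Pulls outside $S$ occur only in Step 1 and in those final $O(Q)$ rounds. The waiting rounds of Step 1 contribute $D\Delta(x^{\rm s})$ to (3), and its sampling rounds contribute $O(\log^2T)$. Failure of the good event contributes $O(1)$. The theorem follows from (3). □

*Proof of Proposition 4.5.* For the first part, use the common optimal arm as $x^{\rm s}$ in Theorem 4.4.

For the second, no replenishment is observed in the first $D$ rounds. The first $D$ actions therefore have the same law on every member $I$ of the family. Each arm is non-optimal on some member, so $\sum_I\Delta_I(a)\ge c>0$ for all $a$. Summing (3) over the finite family gives $\sum_I\mathrm{Reg}_I\ge cD$. □

## B Related Works

**Bandits with knapsacks and renewal.** The model and the shadow balance come from Anonymous (2026). Flajolet & Jaillet (2015) and Li et al. (2021) prove logarithmic regret for non-degenerate problems without renewal. We borrow from the latter the reduced-cost accounting and the plan of identifying the optimal basis before exhausting the binding resources. Kumar & Kleinberg (2022) is the closest instance-dependent result with renewal. There, renewal is immediate and the null arm has positive drift. Bernasconi et al. (2023) give worst-case guarantees for immediate renewal.

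**Re-solving.** Correcting accumulated noise at geometrically spaced times is an idea from Jasin & Kumar (2012). They also obtain regret $O(T^{2^{-M}})$ with $M$ LP solves, and Li et al. (2024) prove related bounds without non-degeneracy. Those exponents arise from a limit on the number of solves. Our policies may adapt in every round, and the exponent is forced by the instance.

**Delayed feedback and inventory.** When delay affects only information, its cost in stochastic bandits can often be made additive (Joulani et al., 2013; Schlisselberg et al., 2026). The lower bound in Proposition 4.5 is the usual indistinguishability argument for the first delay period. The rate $\sqrt D$ at depth one parallels the square-root safety-stock law of inventory theory (Zipkin, 2000; see also Stolyar & Wang, 2018). To our knowledge, the classification by depth and its matching bounds are new.
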